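# On Two-Sided Concentration from One-Sided Variation for Sampling without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

The local variation of a statistic, the sum of its squared decrements under single swaps, controls its upper tail under sampling without replacement. This paper determines what decrements say about the lower tail. First, we prove a two-sided moment inequality for arbitrary functions of a uniform, possibly stratified, permutation. It uses only the local variation and the largest total decrement along disjoint swaps. Second, for a population of size $N$ and uniformly bounded local variation, we find the worst-case lower tail for normalized deviations up to order $\sqrt{N/\log N}$, up to constants in front and in the exponent. It contains a polynomial term: at a fixed sampling fraction, the $q$-th moment stays bounded as $N\to\infty$ exactly when $q\le4$, although the upper tail is Gaussian. Third, we give a sub-Gaussian confidence bound for the standard deviation of a bounded population with correction factor $1/\log(1+N/u)$, where $u$ is the number of unsampled units. This order is optimal when $u\le N/2$, which disproves a recently claimed factor $u/N$.

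## 1 Introduction

The entropy method turns local information about a function into a tail bound [6, 7]. It needs only the *decrements* of the function. For suprema, norms and optimal values, these can be read off from a single optimizer, while the increments usually cannot.

For sampling without replacement, this approach goes back to Bobkov [4] and was developed in [1, 17, 19, 24]. It extends to nonlinear statistics the finite-population correction known for sums [2, 22]. Recently, Li, Zhu and Liu [11] organized it into one Bernstein-type inequality, whose hypotheses bound the local variation by a self-bounding surrogate.

Three questions remain. First, bounds in terms of the local variation concern the upper tail. The standard remedy for the lower tail [6, 12] charges the largest single decrement, and gives a Poissonian or exponential tail instead of a Gaussian one. Second, it is unclear what the local variation alone implies about the lower tail. Third, the question of Bardenet and Maillard [2] on Serfling-type variance estimates is a lower-tail question. An answer is stated in [11, Theorem 7], but we show that it is false.

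### 1.1 Contributions and organization of the paper

**(1) General inequality (Section 2).** Theorem 1 bounds all moments of order $q\ge2$ of $f-\mathbb Ef$ by decrements of $f$. It requires no convexity, boundedness or symmetry. Corollary 2 is a two-sided counterpart of [11, Theorem 1], with the variation measured along matchings.

**(2) Bounded local variation (Section 3).** Theorem 3 gives the worst-case lower tail under a constant bound on the local variation, with matching examples in the range stated there. Corollary 5 identifies $q=4$ as the critical moment at a fixed sampling fraction.

**(3) Variance estimate (Section 4).** Theorem 6 gives a logarithmic finite-population correction for the standard deviation of a bounded population.

Section 5 contains the examples that show optimality, and Section 6 concludes. The remaining proofs are in the Appendix. The letters $c,C$ denote positive absolute constants that may change from line to line.

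## 2 A General Inequality

Partition $[N]$ into strata, and let $G$ be the group of permutations that preserve every stratum. Probabilities, expectations and the norms $\|\cdot\|_q$ refer to the uniform measure on $G$. For a transposition $\tau\in G$, let $c_\tau$ be the reciprocal of the size of its stratum. A *matching* is a set of transpositions of $G$ with disjoint supports.

**Definition 1.** For $f:G\to\mathbb R$, let $\Delta_\tau f(x)=(f(x)-f(x\tau))_+$ and
$$
\Gamma f=\sum_\tau c_\tau(\Delta_\tau f)^2,\qquad
\Lambda_rf=\max_{|\mathcal M|\le r}\sum_{\tau\in\mathcal M}\Delta_\tau f,\qquad
Wf=\max_{\mathcal M}\sum_{\tau\in\mathcal M}(\Delta_\tau f)^2,
$$
where the maxima are pointwise and over matchings $\mathcal M$.

These quantities satisfy
$$
\Gamma f\le Wf,\qquad \Lambda_rf\le\min\{r\Lambda_1f,\sqrt{rWf}\}.\tag{1}
$$
For the first bound, label each stratum by a cyclic group and take the pairs whose labels sum to a uniformly chosen residue. This random matching contains $\tau$ with probability $c_\tau$.

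With one stratum, $S=x(\{1,\dots,m\})$ is a sample of size $m$ drawn without replacement. Put $u=N-m$. Functions of $S$ are the $(m,u)$-symmetric functions of [11]. For them $\Gamma f=Vf/N$, where
$$
Vf(S)=\sum_{i\in S}\sum_{j\notin S}\big(f(S)-f(S\setminus\{i\}\cup\{j\})\big)_+^2
$$
is the local variation.

**Theorem 1.** *For every such $G$, every $f:G\to\mathbb R$ and every $q\ge2$,*
$$
\|f-\mathbb Ef\|_q\le C\Big(\sqrt q\,\big\|\sqrt{\Gamma f}\big\|_q+\sum_{1\le r\le q}\frac{\|\Lambda_rf\|_q}{r}\Big).\tag{2}
$$
*In particular, by (1), $\|f-\mathbb Ef\|_q\le C\sqrt q\,\|\sqrt{Wf}\|_q$.*

**Corollary 2.** *Suppose that $g:G\to[0,\infty)$ and $a\ge0$ satisfy $Wf\le g$ and $\Gamma g\le a^2g$. Then, for $t>0$,*
$$
\mathbb P\{|f-\mathbb Ef|\ge t\}\le2\exp\Big(-\frac{ct^2}{\mathbb Eg+at}\Big).
$$

### 2.1 Comparison with Known Concentration Inequalities

For the upper tail, the first term in (2) suffices. This was shown for independent variables by Boucheron, Bousquet, Lugosi and Massart [6], and for permutations by Adamczak, Polaczyk and Strzelecki [1]. The lower-tail bound in [1, Proposition 3.1] involves $\Gamma(-f)$, that is, the increments. Likewise, [11, Theorem 1] bounds only the upper tail: if $Vf\le g$ and $Vg\le a^2g$, then
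$$
\mathbb P\{f-\mathbb Ef\ge t\}\le\exp\Big(-\frac{Nt^2}{4\mathbb Eg+2at}\Big).\tag{3}
$$

The closest earlier lower-tail result is [6, Theorem 4], for independent variables. One position from each stratum gives such variables. In our notation, and with the largest decrement as the envelope, that result reads
$$
\|(\mathbb Ef-f)_+\|_q\le C\big(\sqrt q\,\|\sqrt{\Gamma f}\|_q+q\|\Lambda_1f\|_q\big).\tag{4}
$$
By (1), Theorem 1 implies (4) up to the constant, for all functions on $G$.

Convex-distance and transport inequalities for permutations [20, 23] give both tails under a global hypothesis: $f(x)-f(y)\le\sum_i\alpha_i(x)\mathbf 1\{x(i)\ne y(i)\}$ for all $x,y$, with $\alpha_i\ge0$. This implies $Wf\le2\sum_i\alpha_i^2$.

### 2.2 Merits of the General Inequality

**(1) Gaussian growth.** If $Wf\le w$, then (2) gives $C\sqrt{qw}$, whereas the right side of (4) can have order $q\sqrt w$.

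**(2) Finite-population correction.** The first term of (2) is the usual Serfling-type term. The bound through $W$ also keeps the correction: if a swap changes a function of the sample by at most $\beta$, then $Wf\le\min\{m,u\}\beta^2\le2mu\beta^2/N$.

**(3) Local hypotheses.** Only neighbouring permutations are compared, and the bounds on the decrements need to hold only in $L^q$.

### 2.3 Technical Novelty

The heat semigroup controls the lower tail when the test density is log-Lipschitz. The indicator of a tail event is far from having this property, so we first spread its mass by at most $O(q)$ swaps.

The main difficulty is that the transport could pass through the rare points where the decrements are large. Lemma 4 shows that a transport of maximal entropy mostly avoids every sufficiently small set. The Plünnecke–Petridis inequality [16] then turns the spread mass into a log-Lipschitz density.

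Several ingredients have precedents. Complementary points on geodesics are paired by Ollivier and Villani [15]. Entropy-selected optimal couplings on graphs appear in [10, 21], and density bounds along geodesics in [18]. The summation over levels is Maz'ya's truncation method [14].

## 3 Functions of Bounded Local Variation

This section considers functions of the sample under the hypothesis of [24], which is the constant-surrogate case of (3). Taking complements preserves $V$, so we assume $1\le m\le N/2$. Set $p=m/N$ and
$$
\mathcal L=\{f:Vf\le N\},\qquad T(t)=\sup_{f\in\mathcal L}\mathbb P\{f\le\mathbb Ef-t\}.
$$
By (3), every $f\in\mathcal L$ has upper tail at most $e^{-t^2/4}$. For $a>0$ define
$$
\psi_a(t)=\begin{cases}t^{-2},&4pt^2\le1,\\ \exp\big(-a\,p\log(1/p)\,t^2\big),&4pt^2>1.\end{cases}
$$

**Theorem 3.** *For all $1\le m\le N/2$ and $t\ge1$,*
$$
T(t)\le C\Big(\psi_c(t)+\frac1{mt^2}\Big).
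$$
*Conversely, for $1\le t\le c\sqrt{N/\log N}$,*
$$
T(t)\ge c\Big(\psi_C(t)+\frac1{mt^2}\Big).
$$
*Moreover, $T(t)\ge1/(32Nt^2)$ for $1\le t\le\sqrt N/2$.*

The polynomial term comes from isolated low values. The next theorem separates them from the rest of the function.

**Theorem 4.** *Let $2\le m\le N/2$. Every $f\in\mathcal L$ can be written as $f=g-h$, where $g\in\mathcal L$ changes by at most $24/\sqrt p$ under a swap, $h\ge0$, and*
$$
\mathbb Eh^2\le24/m,\qquad\|h\|_q\le C_q\sqrt N\,(mu)^{-1/q}\quad(q\ge2).
$$
*Here $C_q$ depends only on $q$.*

**Corollary 5.** *If $0<p_0\le m/N\le1/2$ and $q\ge2$, then, up to factors depending only on $p_0$ and $q$,*
$$
\sup_{f\in\mathcal L}\|f-\mathbb Ef\|_q\asymp\max\{1,N^{1/2-2/q}\}.
$$

**Discussion.** For a balanced sample, the worst lower tail is Gaussian until $t$ has order $\sqrt{\log N}$. It then has order $1/(Nt^2)$ up to $t=\sqrt N/2$. Hence the mirror image of (3) fails for every choice of constants. For $q>4$, the second term of (2) cannot be dropped, even if the constant may depend on $q$.

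## 4 Variance Estimate

Let the population lie in an interval of length $R$ and have variance $\sigma^2$, normalized by $N$. Let $\hat\sigma_m^2$ be the sample variance, normalized by $m-1$.

**Theorem 6.** *For $2\le m<N$ and $0<\delta\le1/2$, with probability at least $1-\delta$,*
$$
\sigma\le\hat\sigma_m+7R\sqrt{\frac{\log(1/\delta)}{(m-1)\log(1+N/u)}}.
$$

**Discussion.** For independent samples, Maurer and Pontil [13] proved a bound of this form without the factor $1/\log(1+N/u)$. Theorem 6 gives a correction that vanishes as $u/N\to0$, as sought in [2]. Section 5 shows that no faster decay is possible in a bound of this form.

Theorem 7 of [11] asserts that
$$
\sigma\le\sqrt{\tfrac{N-1}N}\Big(\hat\sigma_m+R\sqrt{\tfrac{8u\log(1/\delta)}{N(m-1)}}\Big)
$$
with probability at least $1-\delta$. Take $99$ zeros and a single one, with $m=99$ and $\delta=0.009$. With probability $0.01$ the sample misses the one. The right side is then below $0.063$, while $\sigma>0.099$. The gap lies in Lemma 9 of [11], which uses $e^s-1\le2s$ at $s=\lambda\Delta_\tau f$ for all $\lambda>0$. The upper-tail bound (3) is unaffected.

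## 5 Optimality of the Rates

Items (i)–(iii) prove the lower bounds of Theorem 3. Two samples are *neighbours* if they differ by one swap, and $B\subset[N]$ denotes a fixed set of size $k$.

**(i) The term $t^{-2}$.** Let $t\ge1$ and $4pt^2\le1$. Take $k=\lfloor1/(4pt^2)\rfloor$ and $f=-2t\,\mathbf 1\{S\cap B\ne\emptyset\}$. Then $Vf\le4t^2mk\le N$. By the Bonferroni inequalities, the event has probability between $kp/2$ and $kp\le1/4$. Hence $T(t)\ge1/(16t^2)$.

**(ii) The Gaussian term.** Let $4pt^2>1$ and $t\le\sqrt N/2$. Take $k=\lceil4pt^2\rceil\le m$ and $f=-|S\cap B|/\sqrt{kp}$, so that $Vf\le N$. When $B\subset S$, we have $\mathbb Ef-f=(1-p)\sqrt{k/p}\ge t$. This happens with probability at least $(p/e)^k\ge p^{3k}\ge p^{24pt^2}$.

**(iii) The polynomial term.** Let $1\le t\le\sqrt N/2$ and $J=\lfloor N/(4t^2)\rfloor$. Suppose that every sample has at most $J$ neighbours in a family $A$. Then $-2t\mathbf 1_A\in\mathcal L$. Double counting gives $\mathbb P(A)\le J/(mu)\le1/2$, so $T(t)\ge\mathbb P(A)$. We construct $A$ in two ways.

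First, assume $J\ge2\log_2N$, which holds for $t\le c\sqrt{N/\log N}$. Mark samples independently with probability $J/(6mu)$. Keep a marked sample if each of its neighbours has fewer than $J$ other marked neighbours. The kept family has the required property. A marked sample is discarded with probability at most $mu(e/6)^J\le1/4$. So some outcome has $\mathbb P(A)\ge J/(8mu)\ge1/(64mt^2)$.

Second, follow Graham and Sloane [9]. Choose a prime $\ell\in(N,2N]$ and map $S$ to $(\sum_{i\in S}i,\sum_{i\in S}i^2)$ modulo $\ell$. The change in this pair determines a swap, so each sample has at most one neighbour in each fibre. The union of the $J$ largest fibres has probability at least $J/\ell^2\ge1/(32Nt^2)$.

**(iv) The harmonic sum in Theorem 1.** Take $k\ge2$ strata of size $k^2$. Let $K$ count the strata whose first element is not fixed, and put $f=\sum_{r\le K}1/r$. Then $\Lambda_rf\le1$ for all $r$, $\Gamma f\le k^{-2}$, and $\mathbb Ef\ge\frac12\log k$. For $q=2k\log k$ we have $\mathbb P\{f=0\}=e^{-q}$. Thus $\|f-\mathbb Ef\|_q\ge c\log q$, while $\sqrt q\|\sqrt{\Gamma f}\|_q\le1$. The sum in (2) therefore cannot be replaced by $\|\Lambda_{\lfloor q\rfloor}f\|_q$.

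**(v) The variance estimate.** Let $m\ge2$ and $1\le u\le N/2$. Suppose that $\sigma\le\hat\sigma_m+R\sqrt{\kappa\log(1/\delta)/(m-1)}$ holds with probability at least $1-\delta$, for all populations and all $\delta\le1/2$. For $N-1$ zeros and a single one, $\sigma^2=(N-1)/N^2$, and $\hat\sigma_m=0$ with probability $u/N$. Letting $\delta\uparrow u/N$ gives
$$
\kappa\ge\frac{(m-1)(N-1)}{N^2\log(N/u)}\ge\frac1{6\log(N/u)}.
$$

## 6 Conclusion

Under sampling without replacement at a fixed fraction, bounded local variation gives a Gaussian upper tail but only four uniformly bounded moments. Adding the decrements along disjoint swaps gives a two-sided inequality at every moment $q\ge2$.

**Limitation.** The constants are large and have not been optimized. Theorems 3 and 4 and Corollary 5 assume a uniform bound on $Vf$, and Theorem 3 is shown to be sharp only in the stated ranges.

## A Proofs for Section 2

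### A.1 Auxiliary Lemmas

Let $d(x,y)$ be the least number of transpositions with product $x^{-1}y$. This metric is invariant under left and right multiplication. Write $[x,y]=\{z:d(x,z)+d(z,y)=d(x,y)\}$. With $h^\tau(x)=h(x\tau)$, put
$$
\mathcal E(f,h)=\tfrac12\sum_\tau c_\tau\mathbb E[(f-f^\tau)(h-h^\tau)]=\sum_\tau c_\tau\mathbb E[\Delta_\tau f\,(h-h^\tau)].
$$
We use four published facts.

**(F1)** For $h>0$, $\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh\le2\mathcal E(h,\log h)$. This is [5, 8] for one stratum, and it extends to $G$ by tensorization. Linearizing gives $\operatorname{Var}f\le4\mathbb E\Gamma f$.

**(F2)** By (F1) and [1, Theorem 2.1], $\mathbb Eh^\rho-(\mathbb Eh)^\rho\le6\rho\,\mathcal E(h,h^{\rho-1})$ for $h>0$ and $1<\rho\le2$.

**(F3)** $|[x,y]|\le4^{d(x,y)}$. Indeed, the interval is a product of lattices of noncrossing partitions, one for each cycle of $x^{-1}y$ [3]. A cycle of length $\ell$ contributes the $\ell$-th Catalan number, which is at most $4^{\ell-1}$.

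**(F4)** Let $Z,B$ be nonempty subsets of a finite group. If $\kappa=|ZB|/|Z|\le|Z'B|/|Z'|$ for all nonempty $Z'\subset Z$, then $|DZB|\le\kappa|DZ|$ for every subset $D$ [16, Proposition 2.1].

**Lemma 1.** *For $x\ne y$,*
$$
f(x)-f(y)\le2\sum_{r=1}^{d(x,y)}\frac1r\max_{z\in[x,y]\setminus\{y\}}\Lambda_rf(z).
$$
*If $Wf\le w$, then also $f(x)-f(y)\le\sqrt{8w\,d(x,y)}$.*

*Proof.* An $\ell$-cycle is conjugate to the product of $(1\,2)(3\,4)\cdots$ and $(2\,3)(4\,5)\cdots$, which have $\ell-1$ transpositions in total. So $x^{-1}y$ is the product of two matchings of total size $d(x,y)$.

Walk from $x$ to $y$ by applying the first matching in uniformly random order, and then the second. The walk stays in $[x,y]$. If it is at $z$ and $r$ transpositions of the current matching remain, the expected decrement of the next step is at most $\Lambda_rf(z)/r$. Summing proves the first claim. For the second, use $\Lambda_rf/r\le\sqrt{w/r}$ and $2\sqrt a+2\sqrt b\le\sqrt{8(a+b)}$. ∎

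**Lemma 2.** *Let $q\ge2$ and $\rho=q/(q-1)$. For $h\ge0$,*
$$
\operatorname{Cov}(f,h)\le5\sqrt q\,\|\sqrt{\Gamma f}\|_q\|h\|_\rho .
$$
*If $h>0$ and $\log h$ is $K$-Lipschitz, then $-\operatorname{Cov}(f,h)$ is at most $e^{K/2}$ times the same bound.*

*Proof.* We may assume that $h$ is nonconstant. Let $h_s$ be its evolution under the generator $h\mapsto\sum_\tau c_\tau(h^\tau-h)$. Then $\operatorname{Cov}(f,h)=\int_0^\infty\mathcal E(f,h_s)\,ds$. Each $h_s$ is an average of right translates of $h$, so it inherits the Lipschitz bound on $\log h$.

For $a,b>0$,
$$
(a-b)^2\max\{a,b\}^{\rho-2}\le q\,(a-b)(a^{\rho-1}-b^{\rho-1}).
$$
To bound $\mathcal E(f,h_s)$, keep only the terms with $h_s>h_s^\tau$, where the maximum equals $h_s$. To bound $-\mathcal E(f,h_s)$, keep those with $h_s<h_s^\tau$, where it is at most $e^Kh_s$. With $\kappa=1$ or $\kappa=e^K$ respectively, the Cauchy–Schwarz and Hölder inequalities give
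$$
\pm\mathcal E(f,h_s)\le\sqrt{\mathbb E[h_s^{2-\rho}\Gamma f]}\sqrt{\kappa q\,\mathcal E(h_s,h_s^{\rho-1})}
\le\|\sqrt{\Gamma f}\|_q\|h\|_\rho^{1-\rho/2}\sqrt{\kappa q\,\mathcal E(h_s,h_s^{\rho-1})}.
$$
The function $\Phi(s)=\mathbb Eh_s^\rho-(\mathbb Eh)^\rho$ has derivative $-\rho\,\mathcal E(h_s,h_s^{\rho-1})$. By (F2), $\sqrt{\mathcal E(h_s,h_s^{\rho-1})}\le-5(\sqrt\Phi)'(s)$. Integrate, and use $\sqrt{\Phi(0)}\le\|h\|_\rho^{\rho/2}$. ∎

Taking $h=(f-\mathbb Ef)_+^{q-1}$ recovers the known bound
$$
\|(f-\mathbb Ef)_+\|_q\le5\sqrt q\,\|\sqrt{\Gamma f}\|_q.\tag{5}
$$

**Lemma 3.** *Let $B$ be a ball about the identity, $X\subset G$ and $b>0$. There is $X'\subset X$ with $|X\setminus X'|\le b$ and $|X'B^j|\le(|XB|/b)^j|X'|$ for all $j\ge1$.*

*Proof.* While more than $b$ points remain, remove a nonempty subset $Z$ of them that minimizes $\kappa=|ZB|/|Z|$. Then $\kappa\le|XB|/b$. Since $B$ is invariant under conjugation, $B^jZ=ZB^j$. So (F4) gives $|ZB^j|\le\kappa^j|Z|$ by induction. Let $X'$ be the union of the removed sets. ∎

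### A.2 Proof of Theorem 1

Write $R(f)$ for the expression in parentheses in (2). Step I constructs the transport, Step II bounds one level set, and Step III sums over levels.

**Step I.** We spread a set along geodesics that avoid small obstacles.

**Lemma 4.** *Let $A\subset G$ be nonempty and let $k\ge1$ be an integer. There is $\gamma:G\times G\to[0,\infty)$ with $\sum_x\gamma(y,x)=\mathbf 1_A(y)$ and the following properties, where $\nu(x)=\sum_y\gamma(y,x)$ and $\phi=(k+\log\nu)_+$.*

1. *$\nu\le1$, $\phi$ is $1$-Lipschitz, and $|\{\phi>0\}|\le e^k|A|$.*
2. *If $\gamma(y,x)>0$, then $d(y,x)=\phi(y)-\phi(x)\le k$.*
3. *For every $Q\subset G$, the pairs $(y,x)$ for which $[y,x]\setminus\{y\}$ meets $Q$ have total $\gamma$-mass at most $6^k|A|^{3/4}|Q|^{1/4}$.*

*Proof.* Among nonnegative $\gamma$ with the prescribed row sums, minimize
$$
\sum_{y,x}\gamma(y,x)d(y,x)+\sum_x\int_0^{\nu(x)}(k+\log s)_+\,ds.
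$$
The first-order conditions say that $\gamma(y,x)>0$ implies
$$
d(y,x)+\phi(x)\le d(y,x')+\phi(x')\quad\text{for all }x'.\tag{6}
$$
If $\phi(x)>0$, some $y$ sends mass to $x$, and (6) gives $\phi(x)\le\phi(x')+d(x,x')$. This is trivial if $\phi(x)=0$. So $\phi$ is $1$-Lipschitz. Taking $x'=y$ in (6) now gives $\phi(y)-\phi(x)=d(y,x)$.

If the maximum of $\nu$ exceeded $1$, a maximizer $x$ would receive mass from some $y\ne x$. Then $\phi(y)>\phi(x)$, a contradiction. Thus $\nu\le1$ and $\phi\le k$. Finally, $\nu>e^{-k}$ on $\{\phi>0\}$ and $\sum_x\nu(x)=|A|$. This proves 1 and 2.

Write $y\succeq x$ when $\phi(y)-\phi(x)=d(y,x)$. This relation is transitive, and for $y\succeq x$ we have $[y,x]=\{z:y\succeq z\succeq x\}$. Among all arrays supported on the relation and having the same two marginals, choose $\gamma$ of maximal entropy $-\sum\gamma\log\gamma$. Properties 1 and 2 persist.

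For each $z$, the rectangle $\{y:y\succeq z\}\times\{x:z\succeq x\}$ lies in the relation. Let $\mu(z)$ be its mass. Let $\alpha(y,z)$ and $\beta(z,x)$ be its row and column sums, extended by zero. Replacing $\gamma$ on the rectangle by the normalized product of these sums preserves the constraints. It strictly increases the entropy unless nothing changes. Therefore
$$
\gamma(y,x)\mu(z)=\alpha(y,z)\beta(z,x)\qquad(y\succeq z\succeq x).\tag{7}
$$
By (F3), $\sum_z\alpha(y,z)\le4^k\mathbf 1_A(y)$ and $\sum_z\beta(z,x)\le4^k\nu(x)$.

For each pair in property 3 with positive mass, choose $z\in Q\cap[y,x]$ with $z\ne y$, and set $\bar z=yz^{-1}x$. Below, $\sum'$ runs over these pairs. Invariance of $d$ gives $d(y,\bar z)=d(z,x)$ and $d(\bar z,x)=d(y,z)>0$. Hence $\bar z\in[y,x]$ and $\phi(\bar z)>0$.

Each of the triples $(y,z,\bar z)$ and $(x,z,\bar z)$ determines the pair $(y,x)$. Applying (7) at $z$ and at $\bar z$, and then Cauchy–Schwarz, we obtain
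$$
\begin{aligned}
{\sum}'\gamma(y,x)\sqrt{\mu(z)\mu(\bar z)}
&={\sum}'\sqrt{\alpha(y,z)\alpha(y,\bar z)}\sqrt{\beta(z,x)\beta(\bar z,x)}\\
&\le\Big(\sum_y\Big(\sum_z\alpha(y,z)\Big)^2\Big)^{1/2}\Big(\sum_x\Big(\sum_z\beta(z,x)\Big)^2\Big)^{1/2}\le16^k|A|.
\end{aligned}
$$
The pairs whose interval contains a given point $z$ have mass $\mu(z)$. So
$$
{\sum}'\frac{\gamma(y,x)}{\mu(z)}\le|Q|,\qquad{\sum}'\frac{\gamma(y,x)}{\mu(\bar z)}\le|\{\phi>0\}|\le e^k|A|.
$$
Hölder's inequality with exponents $2,4,4$ bounds $\sum'\gamma(y,x)$ by $(16^k|A|)^{1/2}|Q|^{1/4}(e^k|A|)^{1/4}$. Since $4e^{1/4}<6$, property 3 follows. ∎

**Step II.** We bound a level set that is not much smaller than the preceding one.

**Lemma 5.** *Let $f:G\to[-1,0]$, $A=\{f=-1\}$ and $U=\{f<0\}$. If $\mathbb P(U)\le1/32$ and $|U|\le4^q|A|$, then $\mathbb P(A)^{1/q}\le CR(f)$.*

*Proof.* Assume $A\ne\emptyset$. Put $\ell=3\lceil q\rceil$ and $k=2\ell\le9\lfloor q\rfloor$, and apply Lemma 4. Set
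$$
\theta_r=C_1\|\Lambda_rf\|_q\,\mathbb P(A)^{-1/q},\qquad Q=\bigcup_{r\le k}\{\Lambda_rf>\theta_r\}.
$$
Markov's inequality gives $|Q|\le kC_1^{-q}|A|$. For a large absolute constant $C_1$, the mass in property 3 is therefore at most $|A|/4$.

The ratio $\Lambda_rf/r$ is nonincreasing in $r$. So if $\sum_{r\le k}\theta_r/r\ge1/4$, then $\mathbb P(A)^{1/q}\le36C_1R(f)$ and we are done. Otherwise, Lemma 1 gives $f(x)\le-1/2$ for every pair $(y,x)$ of positive mass not counted in property 3. Then $X=\{f\le-1/2,\ \nu>e^{-\ell}\}$ satisfies
$$
\nu(X)\ge\tfrac34|A|-e^{-\ell}|U|\ge\tfrac12|A|,\qquad|X|\le e^\ell|A|.
$$

Let $B$ be the ball of radius $\ell$ about the identity. Since $\phi>\ell$ on $X$, we have $\phi>0$ on $XB$, and so $|XB|\le e^{2\ell}|A|$. Lemma 3 with $b=|A|/4$ gives $X'\subset X$ such that
$$
\nu(X')\ge|A|/4,\qquad|X'B^j|\le e^{(3j+1)\ell}|A|\quad(j\ge1).
$$
Define $h(x)=\max_{y\in X'}\nu(y)e^{-8d(x,y)}$. Then $\log h$ is $8$-Lipschitz, $h\le1$, and $h\ge\nu$ on $X'$.

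Let $y$ attain the maximum at $x$. If $d(x,y)\le\ell$, the Lipschitz property of $\phi$ gives $\nu(x)\ge\nu(y)e^{-d(x,y)}\ge h(x)$. If $j\ell<d(x,y)\le(j+1)\ell$ with $j\ge1$, then $x\in X'B^{j+1}$ and $h(x)\le e^{-8j\ell}$. Consequently,
$$
\sum_xh(x)\le|A|+|A|\sum_{j\ge1}e^{(4-5j)\ell}\le2|A|.
$$
It follows that $\|h\|_\rho\le2\mathbb P(A)^{1-1/q}$ for $\rho=q/(q-1)$, and that
$$
-\operatorname{Cov}(f,h)=\mathbb E[|f|h]-\mathbb E|f|\,\mathbb Eh\ge\tfrac18\mathbb P(A)-2\mathbb P(U)\mathbb P(A)\ge\tfrac1{16}\mathbb P(A).
$$
The second part of Lemma 2 yields $\mathbb P(A)^{1/q}\le C\sqrt q\,\|\sqrt{\Gamma f}\|_q$. ∎

**Step III.** Put $F=(\mathbb Ef-6\sqrt{\operatorname{Var}f}-f)_+$, so that $\mathbb P\{F>0\}\le1/36$. By (5) and (F1), it suffices to prove $\|F\|_q\le CR(f)$. For $j\in\mathbb Z$ let
$$
f_j=-\min\{(F-2^j)_+,2^j\},\qquad a_j=\mathbb P\{F\ge2^{j+1}\}.
$$
If $a_{j-1}\le4^qa_j$, Lemma 5 applies to $2^{-j}f_j$ and gives $2^{jq}a_j\le C^qR(f_j)^q$. Otherwise, $2^{jq}a_j\le2^{-q}2^{(j-1)q}a_{j-1}$. Summing over $j$ and absorbing the second contribution, we obtain
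$$
\mathbb EF^q\le4^q\sum_j2^{jq}a_j\le C^q\sum_jR(f_j)^q.\tag{8}
$$

Fix $x$. We have $\Delta_\tau f_j(x)=\vartheta_j(\Delta_\tau f(x))$ for nondecreasing functions $\vartheta_j\ge0$ with $\sum_j\vartheta_j(s)\le s$. Hence $\sum_j\Gamma f_j\le\Gamma f$.

To treat $\Lambda_r$, choose a greedy matching $\tau_1,\tau_2,\dots$, where $\tau_i$ maximizes $\Delta_\tau f(x)$ among transpositions disjoint from its predecessors. Let $\sigma_1,\sigma_2,\dots$ be any matching, listed by decreasing $\Delta_\sigma f(x)$. The first $i-1$ greedy transpositions meet at most $2i-2$ of its members. So whenever $\sigma_{2i-1}$ exists, $\tau_i$ exists and $\Delta_{\tau_i}f(x)\ge\Delta_{\sigma_{2i-1}}f(x)$. Therefore
$$
\sum_j\Lambda_rf_j(x)\le2\sum_j\sum_{i\le r}\vartheta_j(\Delta_{\tau_i}f(x))\le2\Lambda_rf(x).
$$
Since $q\ge2$, these two pointwise bounds and Minkowski's inequality give $(\sum_jR(f_j)^q)^{1/q}\le2R(f)$. Together with (8), this proves Theorem 1. ∎

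### A.3 Proof of Corollary 2

Where $g>0$, we have $\Delta_\tau\sqrt g\le\Delta_\tau g/\sqrt g$. Where $g=0$, all decrements vanish. Thus $\Gamma\sqrt g\le a^2$, and (5) gives $\|\sqrt g\|_q\le\sqrt{\mathbb Eg}+5a\sqrt q$. By Theorem 1,
$$
\|f-\mathbb Ef\|_q\le C(\sqrt{q\mathbb Eg}+aq).
$$
Apply Markov's inequality with $q$ a small multiple of $t^2/(\mathbb Eg+at)$. If this value is below $2$, the claim is trivial for small $c$. ∎

## B Proofs for Section 3

### B.1 Auxiliary Lemmas

We use the classical Lipschitz majorant $f^\delta(x)=\max_y\{f(y)-\delta d(x,y)\}\ge f(x)$, which is $\delta$-Lipschitz. For a function of the sample, it is given by the same formula with $d(S,S')=|S\setminus S'|$.

**Lemma 6.** *If $\Gamma f\le v$, then $\Gamma f^\delta\le v$.*

*Proof.* The function $f^\delta$ is the maximum over $\sigma\in G$ of the functions $x\mapsto f(\sigma x)-\delta d(\mathrm{id},\sigma)$. If $\sigma$ attains the maximum at $x$, then $\Delta_\tau f^\delta(x)\le\Delta_\tau f(\sigma x)$ for all $\tau$. ∎

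The next lemma is the usual Poissonian bound (compare [12]).

**Lemma 7.** *If $g$ is $\delta$-Lipschitz and $\Gamma g\le v$, then for $\lambda>0$,*
$$
\log\mathbb Ee^{\lambda(\mathbb Eg-g)}\le2v\lambda(e^{\lambda\delta}-1)/\delta.
$$
*For $v=1$, this implies $\mathbb P\{g\le\mathbb Eg-t\}\le(1+\delta t/4)^{-t/(2\delta)}$.*

*Proof.* By (F1), the entropy of $e^{-\lambda g}$ is at most
$$
2\sum_\tau c_\tau\mathbb E\big[\lambda\Delta_\tau g\,(e^{\lambda\Delta_\tau g}-1)e^{-\lambda g}\big]\le2v\lambda\frac{e^{\lambda\delta}-1}{\delta}\,\mathbb Ee^{-\lambda g}.
$$
Hence the derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda(\mathbb Eg-g)}$ is at most $2v(e^{\lambda\delta}-1)/(\lambda\delta)$, which increases with $\lambda$. Integrating gives the first claim. For the second, use Markov's inequality with $e^{\lambda\delta}=1+\delta t/4$. ∎

The following lemma compares a prescribed move with a random one.

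**Lemma 8.** *Let $g\in\mathcal L$ and $1\le d=d(S,S')\le(m+2)/4$. Obtain $Z$ from $S$ by replacing $d$ uniformly chosen elements of $S\cap S'$ with $d$ uniformly chosen elements outside $S\cup S'$. Then $g(S')\le\mathbb Eg(Z)+6\sqrt{d/p}$.*

*Proof.* Start at $S'$. First remove the elements of $S'\setminus S$ in random order, each time inserting a uniform unused element from outside $S\cup S'$. Then insert the elements of $S\setminus S'$ in random order, each time removing a uniform remaining element of $S\cap S'$. The endpoint has the law of $Z$.

When $r$ steps of either phase remain, the next swap is uniform among at least $r(m-2d+1)\ge rm/2$ swaps. Since $Vg\le N$, its expected decrement is at most $\sqrt{2/(pr)}$. The total is at most $4\sqrt{2d/p}$. ∎

### B.2 Proof of Theorem 4

Put $b=24/\sqrt p$, $g=f^b$ and $h=g-f$. By Lemma 6, $g\in\mathcal L$.

If $h(S)>0$, a step from $S$ towards a maximizer in the definition of $g(S)$ reaches a neighbour $S'$ with $g(S')=g(S)+b$. By Lemma 8, the average of $g(Z)-g(S)$ over $(m-1)(u-1)$ neighbours $Z$ is at least $3b/4$. Each term is at most $b$. So at least $(m-1)(u-1)/2\ge mu/8$ neighbours satisfy $g(Z)\ge g(S)+b/2$.

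Consider all neighbouring pairs $(S,Z)$ with $h(S)>0$ and $g(Z)\ge g(S)+b/2$. Since $Vg\le N$, each $Z$ occurs in at most $4N/b^2=m/144$ of them. For each pair,
$$
h(S)\le h(Z)+(f(Z)-f(S))_+.
$$
For fixed $Z$, the $q$-th powers of the last term sum to at most $N^{q/2}$. Minkowski's inequality over the pairs gives
$$
(mu/8)^{1/q}\|h\|_q\le(m/144)^{1/q}\|h\|_q+\sqrt N.
$$
As $u\ge2$, we conclude that $\|h\|_q\le(1-36^{-1/q})^{-1}\sqrt N\,(8/(mu))^{1/q}$. For $q=2$, the bound $u\ge N/2$ yields $\mathbb Eh^2\le24/m$. ∎

### B.3 Proof of Theorem 3

The lower bounds were proved in Section 5. For the upper bound, write $s=pt^2$.

**Step 1 (Reduction to a Lipschitz function).** By (F1), $T(t)\le4/t^2$. This settles the cases $m=1$ and $s\le1/4$. For any absolute constant $s_0$, it also settles $1/4<s\le s_0$, because then $4/t^2\le16p\le16p^{s/s_0}$.

A swap changes $f\in\mathcal L$ by at most $\sqrt N$, so $T(t)=0$ for $t>N^{3/2}$. For smaller $t$, we have $N^{-4}\le1/(mt^2)$.

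Write $f=g-h$ as in Theorem 4, and let $M$ be a median of $g$. Then $\mathbb E|g-M|\le2$ and $\mathbb Ef\le\mathbb Eg$. For $t\ge8$,
$$
\mathbb P\{f\le\mathbb Ef-t\}\le\mathbb P\{g\le M-t/4\}+96/(mt^2).
$$
After rescaling $t$, it therefore suffices to prove
$$
\mathbb P\{g\le M-t\}\le p^{cs}+CN^{-4}\tag{9}
$$
whenever $s$ exceeds a large absolute constant.

If $m<\sqrt N$, apply Lemma 7 with $\delta=b=24/\sqrt p$ and deviation $t/2$. It bounds the probability by $p^{\sqrt s/96}\le N^{-4}$. So assume $m\ge\sqrt N$. Enlarging $C$, we may assume that $N$ is large. We may also assume $s\le\log^2N$: the probability decreases in $s$, and $p^{c\log^2N}\le N^{-4}$.

**Step 2 (Short random moves rarely increase $g$).** Put $D=\lfloor s/576\rfloor$. For $1\le d\le D$, let $Z_d$ be uniform among the samples at distance $d$ from $S$, and define
$$
Y_d(S)=\mathbb E[(g(Z_d)-g(S))_+\mid S].
$$
The pair $(S,Z_d)$ is exchangeable. We can thus start from a uniform $Z_d$ and reach $S$ by $d$ uniformly chosen disjoint swaps. The decrement $\eta$ of $g$ at each step lies in $[0,b]$. Its conditional second moment is at most $N/((m-d)(u-d))\le8/m$.

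For $\theta=(\log m)/(4b)$, convexity gives $e^{\theta\eta}\le1+m^{1/4}\eta/b$. The conditional mean of this bound is at most $1+3m^{-1/4}$. By Jensen's inequality,
$$
\mathbb Ee^{\theta Y_d}\le\exp(3dm^{-1/4})\le2.
$$
Hence $\mathbb P\{Y_d>t/8\}\le2m^{-\sqrt s/768}\le2N^{-5}$. Call $S$ *regular* if $Y_d(S)\le t/8$ for all $d\le D$. The samples that are not regular have probability at most $2N^{-4}$.

**Step 3 (A second Lipschitz majorant).** The sample $Z$ of Lemma 8 is uniform on a subset of the sphere of radius $d$ about $S$. For $d\le D$, this subset has relative size at least $(1-d/(m-d))^{2d}\ge1/2$. So if $S$ is regular and $1\le d=d(S,S')\le D$, then
$$
g(S')\le g(S)+2Y_d(S)+6\sqrt{D/p}\le g(S)+t/2.
$$

Let $\hat g=(\min\{g,M\})^\delta$ with $\delta=t/(2D)$. Then $\Gamma\hat g\le1$ by Lemma 6, and $\mathbb E\hat g\ge M-2$.

Suppose that $S$ is regular and $g(S)\le M-t$. In the maximum defining $\hat g(S)$, points within distance $D$ contribute at most $M-t/2$, by the last display. More distant points contribute at most $M-\delta D=M-t/2$. Thus $\hat g(S)\le\mathbb E\hat g-t/4$. By Lemma 7, this event has probability at most
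$$
\Big(1+\frac{t^2}{32D}\Big)^{-D/4}\le p^{D/4}\le p^{cs}.
$$
This proves (9). ∎

### B.4 Proof of Corollary 5

If $m=1$, then $N\le1/p_0$ and the upper bound is immediate. Otherwise, write $f=g-h$ as in Theorem 4. Theorem 1, with $\Gamma g\le1$ and $\Lambda_rg\le24r/\sqrt{p_0}$, bounds $\|g-\mathbb Eg\|_q$ in terms of $p_0$ and $q$. Theorem 4 bounds $\|h-\mathbb Eh\|_q$ by a multiple of $N^{1/2-2/q}$.

For the lower bound, $f=-\mathbf 1\{1\in S\}$ gives a positive constant. For $N\ge4$, the last assertion of Theorem 3 at $t=\sqrt N/2$ gives a multiple of $N^{1/2-2/q}$. ∎

## C Proof for Section 4

Suppose first that $\Gamma f\le v$ and $Wf\le w$, with $v,w>0$. Lemma 1 gives $f\le f^\eta\le f+2w/\eta$ for every $\eta>0$. By Lemmas 6 and 7,
$$
\log\mathbb Ee^{\lambda(\mathbb Ef-f)}\le\frac{2\lambda}{\eta}\big(w+v(e^{\lambda\eta}-1)\big).
$$
Choose $\eta=K/\lambda$ with $K=\log(1+w/v)$. The right side becomes $4w\lambda^2/K$, and therefore
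$$
\mathbb P\{f\le\mathbb Ef-t\}\le\exp\big(-Kt^2/(16w)\big).\tag{10}
$$

Now take $f=\hat\sigma_m$, a convex function of the sampled values $X_1,\dots,X_m$ with mean $\bar X$. If $\hat\sigma_m=0$, all decrements vanish. Otherwise, replacing $X_i$ decreases $f$ by at most $R|X_i-\bar X|/((m-1)\hat\sigma_m)$. The squares of these bounds sum to $w=R^2/(m-1)$. Hence $Wf\le w$ and $\Gamma f\le uw/N$, so (10) holds with $K=\log(1+N/u)$.

Since $\mathbb E\hat\sigma_m^2=N\sigma^2/(N-1)$, (F1) gives
$$
\sigma\le\mathbb E\hat\sigma_m+\sqrt{\operatorname{Var}\hat\sigma_m}\le\mathbb E\hat\sigma_m+2\sqrt{uw/N}\le\mathbb E\hat\sigma_m+2\sqrt{w/K}.
$$
By (10), with probability at least $1-\delta$,
$$
\sigma\le\hat\sigma_m+\big(2+4\sqrt{\log(1/\delta)}\big)\sqrt{w/K}.
$$
For $\delta\le1/2$, the factor in parentheses is at most $7\sqrt{\log(1/\delta)}$. This proves Theorem 6. ∎
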